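# Sublinear feature growth under stationarity: a construction and a sharp lower bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Exchangeable feature allocation models force shared features to grow linearly with the number $n$ of objects. Di Benedetto, Caron and Teh obtained feature sizes of order $n^\alpha$, $0<\alpha<1$, with a model that depends explicitly on the index of each object. We ask how much of their theory can be obtained with a stationary model. For both of their Lévy measures, with discount $\sigma\in(-1,1)$, we construct a stationary model whose entire collection of feature sizes at sample size $n$ has the same law as theirs, up to a polynomially small error in total variation. We then show that their almost sure growth law for individual features cannot be made stationary, and determine the loss exactly. For regularly varying envelopes $\ell$ and $u$ with indices in $(0,1)$, a stationary model with a finite mean number of features per object can keep a feature's size between constant multiples of $\ell(n)$ and $u(n)$ if and only if $\sum_n\ell(n)/(nu(n))<\infty$. For $\sigma\in(0,1)$, a second stationary model attains this bound with $u(n)=n^\alpha$ and retains their other four asymptotic properties, with the same constants.

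## 1 Introduction

A feature allocation records which objects possess which features, for instance which articles carry which authors' names. The standard priors are the Indian buffet process (Griffiths and Ghahramani, 2011) and its stable version (Teh and Görür, 2009). They are exchangeable, and each of their features is held by a positive fraction of all objects.

Di Benedetto, Caron and Teh (2020), hereafter DCT, proposed a model in which feature sizes grow like $n^\alpha$ and the power law of the stable Indian buffet process is preserved. Their model has a distinguished origin of time: the probability that object $i$ takes a given available feature decays like $i^{\alpha-1}$. A dataset, however, is often a window of a longer record, and its first object has no special status. The corresponding symmetry is stationarity, which is much weaker than exchangeability.

This article shows how far the results of DCT can be strengthened by requiring stationarity. There are two main results.

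* For their two Lévy measures with $\sigma\in(-1,1)$, the joint law of all feature sizes at one sample size is asymptotically reproduced by a stationary model (Proposition 2).
* No stationary model with a finite mean number of features per object reproduces the trajectories of individual features. A feature whose size is $O(n^\alpha)$ must fall below $n^\alpha/\log n$ infinitely often. An integral test gives the exact boundary for regularly varying envelopes (Proposition 5).

Section 2 recalls the DCT model. Section 3 gives our construction and Section 4 its asymptotic properties. Section 5 contains the lower bounds, and Section 6 discusses earlier work. All proofs are in the Supplementary Material.

## 2 Background

### 2.1 Feature allocations and stationarity

A feature allocation of $\mathbb N=\{1,2,\dots\}$ is a multiset $\{A_j\}$ of non-empty subsets of $\mathbb N$ such that each object belongs to finitely many of them. Write
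$$
m_{n,j}=|A_j\cap[1,n]|,\qquad m_n=\sum_jm_{n,j},\qquad K_{n,r}=\sum_j\mathbb 1_{m_{n,j}=r},\qquad K_n=\sum_{r\ge1}K_{n,r}.
$$
The vector $\mathbf K_n=(K_{n,r})_{r\ge1}$ encodes the multiset of feature sizes.

A random allocation is *stationary* if its law is unchanged when we delete object 1, lower the other labels by one and discard empty sets. It has *finite mean* if $\mathbb E[m_1]<\infty$. Every exchangeable allocation is stationary.

### 2.2 The DCT model

Throughout, $\xi,\eta,\zeta>0$ and $\sigma\in(-1,1)$. Put
$$
\alpha=\frac1{1+\xi},\qquad \beta=\frac{\xi+\sigma}{1+\xi},\qquad T_n=n^\alpha,\qquad Y_n=n^{1-\alpha},\qquad \Delta_n=T_n-T_{n-1}.
$$
Except in Proposition 6, $\rho$ is the generalised gamma (GG) or the transformed stable beta (TSB) Lévy density:
$$
\rho_{\rm GG}(\omega)=\frac{\eta\,\omega^{-1-\sigma}e^{-\zeta\omega}}{\Gamma(1-\sigma)},\qquad
\rho_{\rm TSB}(\omega)=\frac{\eta\,(1-e^{-\omega})^{-1-\sigma}e^{-\zeta\omega}}{\Gamma(1-\sigma)}.
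$$
Let $(\omega_j,\theta_j)$ be a Poisson process on $(0,\infty)^2$ with intensity $\rho(\omega)\,d\omega\,d\theta$. Given these points, object $i$ has feature $j$ with probability $(1-e^{-\omega_j\Delta_i})\mathbb 1_{\theta_j\le Y_i}$, independently over $i$ and $j$. Set
$$
\mu=\alpha\int_0^\infty\omega\rho(\omega)\,d\omega,\qquad c_K=\eta\,\frac{\Gamma(1+\xi)\Gamma(\sigma)}{\Gamma(1+\xi+\sigma)}\quad(\sigma>0).
$$

For $\sigma\in(0,1)$, DCT establish five properties. The number of features of object $n$ is Poisson, with mean tending to $\mu$. Almost surely,
$$
m_n\sim\mu n,\qquad K_n\sim c_Kn^\beta,\qquad \frac{K_{n,r}}{K_n}\to\frac{\sigma\Gamma(r-\sigma)}{r!\,\Gamma(1-\sigma)}, \tag{1}
$$
where they prove the last limit for $\xi>1-\sigma$. Finally, almost surely,
$$
m_{n,j}\sim\omega_jn^\alpha\quad\text{for every }j. \tag{2}
$$

## 3 Stationary feature allocation model

We describe a feature by the gaps between the successive objects that possess it. The gaps form a stationary sequence with infinite mean, built from a rate and a clock.

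**Rates.** Both Lévy densities can be written as $\rho(\omega)=\int e^{-z\omega}\nu(dz)$. With $c_0=\eta/\{\Gamma(1-\sigma)\Gamma(1+\sigma)\}$,
$$
\nu_{\rm GG}(dz)=c_0(z-\zeta)^\sigma\mathbb 1_{z>\zeta}\,dz,\qquad
\nu_{\rm TSB}=c_0\sum_{k\ge0}\frac{\Gamma(k+1+\sigma)}{k!}\,\delta_{\zeta+k}.
$$
Let $b\sim\mathrm{Beta}(1,\xi)$ and define a measure $\pi$ by
$$
\int f\,d\pi=\int\mathbb E[f(b/z)]\,z^{-1}\nu(dz). \tag{3}
$$
It is carried by $(0,1/\zeta]$, and $\int v\,\pi(dv)=\alpha\int z^{-2}\nu(dz)=\mu$.

**Clocks.** A clock is a non-decreasing, right-continuous process $(L(x))_{x\ge0}$ with stationary increments and $L(0)=0$, such that
$$
L(x)\overset d=x^{1+\xi}L(1),\qquad L(1)>0\ \text{a.s.},\qquad \Pr(L(1)>t)\le Ct^{-\alpha}. \tag{4}
$$
We use two clocks.

* The *stable clock* is $L(x)=\Lambda(x)/\gamma$. Here $\Lambda$ is a subordinator with $\mathbb E[e^{-s\Lambda(x)}]=e^{-xs^\alpha}$, and $\gamma\sim\mathrm{Gamma}(2,1)$ is independent of $\Lambda$.
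* The *dyadic clock*, used for $\sigma\in(0,1)$, is
$$
L(x)=c_L\sum_{l\in\mathbb Z}y_l^{1+\xi}\lfloor V_l+x/y_l\rfloor,\qquad y_l=2^{l+V},
$$
where $V$ and the $V_l$ are independent and uniform on $(0,1)$. The constant $c_L$ is chosen so that
$$
\mathbb E[L(1)^{1-\beta}]=\beta\,\Gamma(\sigma). \tag{5}
$$

**Gaps.** Let $\tau_0=0$, let $\tau_1<\tau_2<\cdots$ be a unit-rate Poisson process, and let $U$ be uniform on $(0,1)$. Take $(\tau_k)$, $U$ and $L$ independent. For a rate $v$, set
$$
W_k=L(\tau_k/v),\qquad G_k=1+\lfloor U+W_{k+1}\rfloor-\lfloor U+W_k\rfloor,\qquad k\ge0.
$$
Let $P_v$ be the law of $(G_k)_{k\ge0}$, and let $Q=\int vP_v\,\pi(dv)$, a measure of total mass $\mu$. Put $S_0=0$ and $S_k=G_1+\dots+G_k$.

**Allocation.** Independently for each $i\ge1$, draw a Poisson process of gap sequences with intensity $Q(\,\cdot\cap\{G_0\ge i\})$. Each of its points creates the feature
$$
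\{i+S_k:k\ge0\}.
$$
The condition $G_0\ge i$ says that the previous occurrence of the feature precedes the observation window. According to the clock, we call this the *stable model* or the *dyadic model*.

**Proposition 1 (stationarity and expected sizes).** *Both models are stationary, and each object has a $\mathrm{Poisson}(\mu)$ number of features. For integers $k\ge0$,*
$$
\mathbb E\sum_j(m_{n,j}-k)_+=\int(n-S_k)_+\,dQ=\int F_v(k)\,\pi(dv), \tag{6}
$$
*where $F_v(k)=v\,\mathbb E(n-k-W_k)_+$. In the stable model, for $k<n$,*
$$
F_v(k)=v(n-k)\,q_v(n-k)^k,\qquad\text{where}\quad q_v(t)=\frac{vt^\alpha}{1+vt^\alpha}. \tag{7}
$$

Formula (7) is the reason for dividing by $\gamma$. It makes the sizes of features with a given rate nearly geometric. Geometric laws also appear when the weights of the DCT model are integrated out, and (3) matches the two mixtures.

## 4 Asymptotic Properties

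### 4.1 Joint law of the feature sizes

**Proposition 2 (equivalence of the feature sizes).** *Let $\xi>0$, and let $\rho$ be the GG or TSB density with $\sigma\in(-1,1)$. For the DCT model and the stable model with the same parameters,*
$$
d_{\rm TV}\big(\mathbf K_n^{\rm DCT},\mathbf K_n^{\rm stable}\big)=O\big(n^{-\min(\alpha,1-\alpha)/2}\log n\big).
$$

The comparison covers all sizes at once, from the singletons to the largest feature. No test based on $\mathbf K_n$ can therefore distinguish the two models asymptotically. For example, the four hyperparameter estimators of DCT are functions of $\mathbf K_n$, so their joint law is asymptotically the same under both models.

### 4.2 Almost sure behaviour

**Proposition 3 (numbers of features and power law).** *Let $\xi>0$ and $\sigma\in(0,1)$. In the stable and dyadic models, the three limits in (1) hold almost surely.*

Together with Proposition 1, this recovers four of the five properties in Section 2.2. The fifth holds up to logarithmic factors.

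**Proposition 4 (number of objects per feature).** *Let $\xi>0$ and $\sigma\in(0,1)$. Let $\ell$ be a positive sequence, regularly varying with index $\alpha$, such that $\sum_n\ell(n)n^{-1-\alpha}<\infty$. In both models, almost surely, every feature satisfies $\liminf_n m_{n,j}/\ell(n)>0$. Moreover, almost surely, every feature satisfies*
$$
m_{n,j}=O(n^\alpha)\quad\text{(dyadic)},\qquad m_{n,j}=O\big(n^\alpha(\log\log n)^{1-\alpha}\big)\quad\text{(stable)}.
$$

One may take $\ell(n)\sim n^\alpha/(\log n)^{1+\varepsilon}$ for any $\varepsilon>0$.

## 5 Limits of Stationary Models

The stationary allocations in this section are not assumed to have any Poisson, mixing or conditional independence structure.

### 5.1 Growth of a single feature

Say that feature $j$ *lies between* positive sequences $\ell$ and $u$ if
$$
\liminf_n\frac{m_{n,j}}{\ell(n)}>0\qquad\text{and}\qquad\limsup_n\frac{m_{n,j}}{u(n)}<\infty.
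$$

**Proposition 5 (integral test).** *Let $\ell$ and $u$ be positive sequences, with $\ell$ regularly varying with index in $(0,1)$.*

*(a) Suppose that a stationary allocation with finite mean has, with positive probability, a feature lying between $\ell$ and $u$. Then*
$$
\sum_{n\ge1}\frac{\ell(n)}{n\,u(n)}<\infty. \tag{8}
$$

*(b) Suppose that $u$ is also regularly varying with index in $(0,1)$ and that (8) holds. Then there is a stationary allocation, with a $\mathrm{Poisson}(1)$ number of features per object, in which almost surely every feature lies between $\ell$ and $u$.*

In particular, (2) is impossible for a stationary allocation with finite mean. More precisely, in such an allocation, almost surely,
$$
m_{n,j}=O(n^\alpha)\quad\Longrightarrow\quad\liminf_n\frac{m_{n,j}\log n\,\log\log n}{n^\alpha}=0.
$$
For $u(n)=n^\alpha$, condition (8) is the summability condition of Proposition 4. The dyadic model thus attains every admissible lower envelope of index $\alpha$, while also satisfying (1).

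### 5.2 The scope of Proposition 2

Proposition 2 needs a hypothesis on the weights, although the DCT model is defined for a general Lévy measure.

**Proposition 6 (equal weights).** *Consider the DCT model with Lévy measure $\delta_1$ and $0<\xi\le1/4$. No stationary allocation with finite mean satisfies $d_{\rm TV}(\mathbf K_n,\mathbf K_n^{\rm DCT})\to0$.*

Nor can Proposition 2 be extended to follow features across two sample sizes. This has a consequence for prediction. Let $K_n'$ be the number of distinct features held by objects $n+1,\dots,2n$.

**Proposition 7 (two sample sizes).** *Let $\xi>0$, and let $\rho$ be the GG or TSB density with $\sigma\in(0,1)$.*

*(a) For any stationary allocation, the law of the multiset $\{(m_{n,j},m_{2n,j}):m_{2n,j}>0\}$ is at total variation distance at least $1/2-o(1)$ from its law under the DCT model.*

*(b) No forecast $\widehat K_n$ that is a function of $n$ and $\mathbf K_n$ satisfies $\widehat K_n/K_n'\to1$ in probability under both the DCT model and the stable model, even when the four parameters are known.*

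## 6 Discussion

The closest earlier work is DCT and its precursor for partitions (Di Benedetto et al., 2017), both of which use a distinguished origin of time. Miller et al. (2015) instead retain finite exchangeability and give up consistency across sample sizes. Sparse clusters in stationary partitions are known, for example from Hammond and Sheffield (2013). To our knowledge, the agreement in total variation in Proposition 2 is new.

Several ingredients are classical.

* The allocation is the Palm inversion of a stationary gap sequence. Poisson systems of null-recurrent paths are used by Rosiński and Samorodnitsky (1996) to build stationary stable processes.
* The dyadic clock is a lattice process of the kind studied by O'Brien and Vervaat (1985).
* Formula (7) is related to the gamma–stable identity of Shanbhag and Sreehari (1977).
* The iterated logarithm in Proposition 4 is the usual one for stable subordinators (Fristedt, 1964).

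The case $\ell=u$ of Proposition 5(a) is essentially Aaronson's theorem that Birkhoff sums in infinite measure have no almost sure normalisation. Our restriction to good times and our use of subadditivity follow his methods (Aaronson, 1997, Sections 2.3–2.4). Aaronson, Kosloff and Weiss (2017) study constant-factor fluctuations of two-sided sums, including rank-one examples related to our dyadic construction. The contribution here is the exact condition (8) on a pair of one-sided envelopes.

For applications, the results show that a good fit to the feature sizes does not by itself support a non-stationary mechanism. Such evidence has to use the order of the objects, as the predictive experiments of DCT do. We leave open whether a single stationary model can satisfy both Proposition 2 and the optimal envelopes of the dyadic model.

---

# Supplementary Material

## A Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on $n$.

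### A.1 Proof of Proposition 1

**The stable clock.** Stationarity of increments, scaling and positivity are inherited from $\Lambda$. For $t>0$ and $w\ge0$,
$$
\mathbb E(t-w/\gamma)_+=\int_{w/t}^\infty(ty-w)e^{-y}\,dy=te^{-w/t}.
$$
Therefore
$$
\mathbb E(t-L(x))_+=t\exp(-xt^{-\alpha}). \tag{9}
$$
In particular, $t\Pr(L(1)>t)\le\mathbb E\min(L(1),t)\le t^{1-\alpha}$, which completes (4).

For $\sigma\in(0,1)$ the stable clock also satisfies (5). To see this, take $s=1-\beta=\alpha(1-\sigma)$ in the formulas $\mathbb E[\Lambda(1)^s]=\Gamma(1-s/\alpha)/\Gamma(1-s)$ and $\mathbb E[\gamma^{-s}]=\Gamma(2-s)$.

**The dyadic clock.** A term of the series with $y_l\le x$ is at most $2xy_l^\xi$. A term with $y_l>x$ is non-zero with probability $x/y_l$ given $V$. Hence the series converges locally uniformly, almost surely.

Translating $x$ rotates each $V_l$ modulo one, so the increments are stationary. The law of the set $\{y_l\}$ is invariant under dilations, which gives the scaling property. Keeping only the term with $y_l\in(x/2,x]$ yields
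$$
L(x)\ge c_L(x/2)^{1+\xi}. \tag{10}
$$
Take $x=1$ and $y\ge1$. With probability at least $1-2/y$, all terms with $y_l>y$ vanish. The others sum to at most $Cy^{1+\xi}$. This proves (4). Since $1-\beta<\alpha$, the moment in (5) is finite and $c_L$ is well defined.

**Stationarity.** The sequence $(W_{k+1}-W_1)_{k\ge0}$ has the law of $(W_k)_{k\ge0}$. The fractional part of $U+W_1$ is uniform and independent of $(W_k)$. Hence $P_v$ and $Q$ are shift invariant.

The features form a Poisson process, so it suffices to check that its intensity is preserved. After deleting object 1 and relabelling, a feature with first element $i$ has one of two origins. It either started at $i+1$, or started at 1 with $G_1=i$. The intensity of its gap sequence is thus
$$
Q\big(G_0\ge i+1,(G_1,G_2,\dots)\in\cdot\big)+Q\big(G_1=i,(G_2,G_3,\dots)\in\cdot\big).
$$
By shift invariance this equals $Q(G_0\ge i,(G_1,G_2,\dots)\in\cdot)$, as required. Since $G_0\ge1$, the features of object 1 have intensity $Q$, and their number is $\mathrm{Poisson}(\mu)$.

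**Expected sizes.** The quantity $(m_{n,j}-k)_+$ counts the elements of $A_j$ whose $k$-th successor in $A_j$ is at most $n$. By stationarity, its sum over $j$ has mean
$$
\sum_{i=1}^nQ(S_k\le n-i)=\int(n-S_k)_+\,dQ.
$$
Under $P_v$ we have $S_k\overset d=k+\lfloor U+W_k\rfloor$. For an integer $t$, the function $w\mapsto(t-w)_+$ is affine between consecutive integers, so $\mathbb E(t-\lfloor U+w\rfloor)_+=(t-w)_+$. This proves (6). Equation (7) follows from (9) and $\mathbb E[e^{-s\tau_k}]=(1+s)^{-k}$. ∎

### A.2 Proof of Proposition 2

For non-negative sequences, put $h^2(\lambda,\lambda')=\sum_{r\ge1}(\sqrt{\lambda_r}-\sqrt{\lambda'_r})^2$. For measures with densities, use the corresponding integral. Then $h$ satisfies the triangle inequality. By Cauchy–Schwarz, $h^2$ is subadditive under sums and integrals, and does not increase when the same probability kernel is applied to both arguments.

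In both models the $K_{n,r}$, $r\ge1$, are independent Poisson variables. Two such vectors with means $\lambda,\lambda'$ have Hellinger affinity $e^{-h^2/2}$, so their total variation distance is at most $\sqrt{1-e^{-h^2}}\le h$. We compare both mean sequences with
$$
\lambda^\circ_r=\int\lambda_r^\circ(v)\,\pi(dv),\qquad\lambda_r^\circ(v)=Y_n\{1-q_v(n)\}\,q_v(n)^r.
$$

**Step 1: the stable model.** Fix $v\le1/\zeta$. Constants in this step do not depend on $v$. Write $q=q_v(n)$ and $p=1-q$, so that $vT_np=q$ and $np\ge cY_n\ge c$.

Taking second differences in (6) gives $\lambda_r^{\rm stable}=\int\lambda_r(v)\,\pi(dv)$, where
$$
\lambda_r(v)=F_v(r-1)-2F_v(r)+F_v(r+1).
$$
The sequence $\lambda(v)$ is non-negative, being the mean sequence of the construction with $\pi=\delta_v$. Likewise, $\lambda^\circ_r(v)=vnp^2q^{r-1}$ is the second difference of $k\mapsto vnq^k$.

Let $\phi=\log q_v$. For $k\le n/2$, formula (7) reads $F_v(k)=vnq^kR(k)$, where $R=e^{-g}$ and
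$$
g(x)=-\log(1-x/n)+x\{\phi(n)-\phi(n-x)\}\ge0.
$$
Direct differentiation gives
$$
\phi'(t)=\frac{\alpha(1-q_v(t))}{t},\qquad\phi''(t)=-\frac{\alpha(1-q_v(t))(1+\alpha q_v(t))}{t^2}.
$$
On $[n/2,n]$ we have $1-q_v(t)\le2p$. Hence, for $0\le x\le n/2$,
$$
0\le g'(x)\le C(1+xp)/n,\qquad|g''(x)|\le C(n^{-2}+p/n).
$$
Since $g(0)=0$ and $np\ge c$, it follows that
$$
|R(x)-1|+\frac{|R'(x)|}{p}+\frac{|R''(x)|}{p^2}\le C\,\frac{(1+xp)^2}{np}. \tag{11}
$$

For $1\le r\le r_0:=\lfloor n/2\rfloor-1$, expanding $q=1-p$ gives
$$
\frac{\lambda_r(v)}{\lambda^\circ_r(v)}=R(r+1)+\frac{2\{R(r)-R(r+1)\}}{p}+\frac{R(r-1)-2R(r)+R(r+1)}{p^2}.
$$
By (11), this ratio differs from 1 by at most $C(1+rp)^2/(np)$. These values of $r$ therefore contribute to $h^2(\lambda(v),\lambda^\circ(v))$ at most
$$
\frac{CY_n}{(np)^2}\sum_{r\ge1}pq^r(1+rp)^4\le\frac{CY_nq}{(np)^2}=\frac{Cv(1+vT_n)}{n}\le\frac{Cv}{Y_n}.
$$
On $r>r_0$, each of the two sequences has total mass at most $vnq^{r_0}$. For $\lambda(v)$ this holds because the mass is at most $F_v(r_0)$ and $q_v$ is increasing. For large $n$ we have $q^{r_0}\le e^{-cY_n}$. Integrating against $\pi$ gives
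$$
h^2(\lambda^{\rm stable},\lambda^\circ)=O(1/Y_n). \tag{12}
$$

**Step 2: the DCT model.** Fix $i\le n$ and $\theta\in(Y_{i-1},Y_i]$. The size of a feature with parameters $(\omega,\theta)$ is a sum of independent Bernoulli variables with means $a_l=1-e^{-\omega\Delta_l}$, $i\le l\le n$. Put
$$
x_i=\sum_{l=i}^n\Delta_l,\qquad d_i=\frac1{x_i}\sum_{l=i}^n\Delta_l^2,\qquad f(\omega)=\frac1{x_i}\sum_{l=i}^na_l.
$$
We make three replacements. For each we bound the cost in $h^2$ after integration against $\rho$, uniformly in $i$ and $\theta$.

*(i) Replace the Bernoulli sum by $\mathrm{Poisson}(x_if(\omega))$.* Let $\vartheta=\sum a_l^2/\sum a_l$. Zacharovas and Hwang (2010) show that the $\chi^2$ divergence of such a sum from the Poisson law with the same mean is at most
$$
2(\sqrt e-1)^2\,\vartheta^2/(1-\vartheta)^3.
$$
As $h^2\le\min(2,\chi^2)$, we get $h^2\le C\vartheta^2$. Since $\Delta_l\le1$, we have $\omega\Delta_l/(1+\omega)\le a_l\le\omega\Delta_l$. Thus $\vartheta\le\omega(1+\omega)d_i$, and the cost is at most $Cd_i^2$.

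*(ii) Replace $f(\omega)$ by $\omega$.* The cost is at most $h^2(f_*\rho,\rho)$, where $f_*\rho$ is the image measure. The function $f$ is strictly increasing, with
$$
1-\omega d_i\le f'(\omega)\le1,\qquad0\le\omega-f(\omega)\le\omega^2d_i/2.
$$
In particular, $f(\omega)\ge\omega/2$ for $\omega\le1/d_i$. Both measures give mass at most $Cd_i^2$ to $(f(1/d_i),\infty)$, because $\rho$ has a finite second moment. By a change of variable, the remaining part of $h^2$ is
$$
\int_0^{1/d_i}\Big(1-\sqrt{B(\omega)f'(\omega)}\Big)^2\rho(\omega)\,d\omega,\qquad B(\omega)=\frac{\rho(f(\omega))}{\rho(\omega)}.
$$
Both Lévy densities satisfy $0\le-\rho'(\omega)/\rho(\omega)\le\zeta+2/\omega$. On the range of integration, therefore,
$$
0\le\log B(\omega)\le d_i\omega(2+\zeta\omega/2)\le2+\zeta\omega/2.
$$
Now $1-\sqrt{Bf'}\le1-f'$ and $\sqrt{Bf'}-1\le\sqrt B\log B$. The squared term is consequently at most $Cd_i^2\omega^2(1+\omega)^2e^{\zeta\omega/2}$. This is integrable against $\rho$, so the cost is again at most $Cd_i^2$.

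*(iii) Replace $x_i$ by $T_n-\theta^{1/\xi}$.* The new value lies in $[x_i-\Delta_i,x_i]$, because $Y_i^{1/\xi}=T_i$. Poisson laws with means $a\ge a'$ satisfy $h^2\le(\sqrt a-\sqrt{a'})^2\le(a-a')^2/a$. The cost is at most $C\Delta_i^2/x_i$.

We now integrate over $\theta\in(0,Y_n]$. If $\theta$ is uniform on this interval, then $T_n-\theta^{1/\xi}\overset d=T_nb$. Moreover,
$$
\int_0^\infty e^{-z\omega}\,e^{-\omega x}\frac{(\omega x)^r}{r!}\,d\omega=\frac1z\cdot\frac{z}{z+x}\Big(\frac{x}{z+x}\Big)^r.
$$
Taking $x=T_nb$ and using (3), we see that the sequence obtained after the three replacements is exactly $\lambda^\circ$. Hence
$$
h^2(\lambda^{\rm DCT},\lambda^\circ)\le C\sum_{i=1}^n(Y_i-Y_{i-1})\Big(d_i^2+\frac{\Delta_i^2}{x_i}\Big).
$$

Concavity of the powers gives
$$
\Delta_i\le i^{\alpha-1},\qquad Y_i-Y_{i-1}\le i^{-\alpha},\qquad x_i\ge\alpha n^{\alpha-1}(n-i+1).
$$
The number $d_i$ is a weighted mean of the decreasing sequence $(\Delta_l)_{i\le l\le n}$, so $d_i\le\min(\Delta_i,d_1)$. With $\delta=\min(\alpha,1-\alpha)$, we also have $d_1\le n^{-\alpha}\sum_{l\le n}l^{2\alpha-2}=O(n^{-\delta}\log n)$. It follows that
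$$
h^2(\lambda^{\rm DCT},\lambda^\circ)\le Cd_1\sum_{i=1}^n\frac1i+Cn^{1-\alpha}\sum_{i=1}^n\frac{i^{\alpha-2}}{n-i+1}.
$$
The first term is $O(n^{-\delta}\log^2n)$. Splitting the sum at $n/2$ shows that the second is $O(n^{-\alpha}+n^{-1}\log n)$. Together with (12), this proves the proposition. ∎

### A.3 Proof of Proposition 3

**Total number of features.** By Birkhoff's theorem, $m_n/n$ converges almost surely. Its mean is $\mu$, so it suffices to show that $\operatorname{Var}(m_n)=o(n^2)$. Campbell's formula and (6) give, for any $\varepsilon>0$,
$$
\operatorname{Var}(m_n)=\mathbb E\sum_jm_{n,j}^2=\mu n+2\sum_{k=1}^{n}\int(n-S_k)_+\,dQ\le\mu n+2n^2\big\{\varepsilon\mu+Q(S_{\lceil\varepsilon n\rceil}<n)\big\}.
$$
The last term in braces tends to zero by dominated convergence, since $W_k\overset d=(\tau_k/v)^{1+\xi}L(1)$ and $\xi>0$. Now let $\varepsilon\to0$.

**Unique features and power law.** Let $\bar\pi(v)=\pi((v,\infty))$. For both choices of $\nu$, the integral $\int_{z<s}z^{-1}\nu(dz)$ is at most $Cs^\sigma$ for all $s>0$, and is equivalent to $c_0s^\sigma/\sigma$ as $s\to\infty$. By (3), $\bar\pi(v)\le Cv^{-\sigma}$ and, as $v\to0$,
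$$
\bar\pi(v)\sim c_1v^{-\sigma},\qquad c_1=\frac{c_0\,\mathbb E[b^\sigma]}{\sigma}=\frac{\eta\,\Gamma(1+\xi)}{\sigma\Gamma(1-\sigma)\Gamma(1+\xi+\sigma)}.
$$
Define
$$
J(s)=\int\min\{vs,(vs)^{-\xi}\}\,\pi(dv)=\int_0^1\bar\pi(y/s)\,dy-\xi\int_1^\infty y^{-1-\xi}\,\bar\pi(y/s)\,dy.
$$
Then $J(s)\le Cs^\sigma$ and, as $s\to\infty$,
$$
J(s)\sim c_1s^\sigma\Big(\frac1{1-\sigma}-\frac{\xi}{\xi+\sigma}\Big)=\frac{c_1\sigma}{(1-\sigma)\beta}\,s^\sigma.
$$

Fix $k\ge1$, and put $t=n-k$ and $X=\tau_kL(1)^\alpha$, so that $W_k\overset d=(X/v)^{1+\xi}$. Subtracting (6) from $\mathbb E[m_n]=\mu n$ gives, for $n>k$,
$$
\mathbb E\sum_j\min(m_{n,j},k)=\mu k+\int v\,\mathbb E\min(W_k,t)\,\pi(dv)=\mu k+t^{1-\alpha}\,\mathbb E[XJ(t^\alpha/X)].
$$
By (5), $\mathbb E[X^{1-\sigma}]=\beta\Gamma(\sigma)\Gamma(k+1-\sigma)/\Gamma(k)$. Dominated convergence yields
$$
\mathbb E\sum_j\min(m_{n,j},k)\sim c_Kn^\beta\,\frac{\Gamma(k+1-\sigma)}{\Gamma(k)\Gamma(2-\sigma)}.
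$$
Taking differences in $k$, the number $N_{n,k}$ of features of size at least $k$ satisfies
$$
\mathbb E[N_{n,k}]\sim c_Kn^\beta\,\frac{\Gamma(k-\sigma)}{\Gamma(k)\Gamma(1-\sigma)}.
$$
The times at which features receive their $k$-th object form a Poisson process, with counting function $n\mapsto N_{n,k}$. The strong law for Poisson processes gives $N_{n,k}\sim\mathbb E[N_{n,k}]$ almost surely. The result follows from $K_n=N_{n,1}$ and $K_{n,r}=N_{n,r}-N_{n,r+1}$. ∎

### A.4 Proof of Proposition 4

**Lower envelope.** For a positive sequence $\ell$, regularly varying with index in $(0,1)$, define
$$
\tilde\ell(x)=\sum_{n\ge1}\frac{\ell(n)}{n^2}\min(x,n). \tag{13}
$$
This function is increasing and subadditive. Karamata's theorem (Bingham et al., 1987, Section 1.5), applied separately to $n\le x$ and $n>x$, gives $c\ell(x)\le\tilde\ell(x)\le C\ell(x)$ for integers $x\ge1$.

Consider any stationary gap sequence with $\mathbb E[\tilde\ell(G_1)]<\infty$. By subadditivity and Birkhoff's theorem,
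$$
\tilde\ell(S_k)\le\sum_{l=1}^k\tilde\ell(G_l)=O(k)\quad\text{a.s.}
$$
If the feature starts at $i\le n$ and $m_{n,j}=k$, then $S_k>n-i$. Thus $\tilde\ell(n-i)=O(m_{n,j})$, and we have proved
$$
\mathbb E[\tilde\ell(G_1)]<\infty\quad\Longrightarrow\quad\liminf_n\frac{m_{n,j}}{\ell(n)}>0\ \text{ a.s.} \tag{14}
$$
By (4), $\Pr(W_1>t)\le Ct^{-\alpha}/v$. Under $P_v$ we have $G_1\overset d=G_0\le2+W_1$, so $\mathbb E\min(G_1,n)\le C_vn^{1-\alpha}$. The assumed summability gives $\mathbb E[\tilde\ell(G_1)]<\infty$, and (14) applies.

**Upper envelope.** If $m_{n,j}=k\ge1$, then $W_k-W_1-1\le S_{k-1}\le n-1$. Hence $L(\tau_k/v)\le n+W_1$, where $\tau_k\sim k$ almost surely. For the dyadic clock, (10) gives $k=O(n^\alpha)$.

For the stable clock, use $\Pr(\Lambda(x)\le y)\le e^{sy-xs^\alpha}$ with $s=(3x^{-1}\log\log x)^{1+\xi}$ and $y=s^{-1}\log\log x$. This gives
$$
\Pr\big(\Lambda(x)\le(x/3)^{1+\xi}(\log\log x)^{-\xi}\big)\le(\log x)^{-2}.
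$$
Borel–Cantelli along $x=2^l$, together with monotonicity, shows that $x^{1+\xi}(\log\log x)^{-\xi}=O(L(x))$ almost surely. Since $k\le n$ and $\alpha\xi=1-\alpha$, we obtain $k=O(n^\alpha(\log\log n)^{1-\alpha})$.

These statements hold for $Q$-almost every gap sequence. Almost surely, they therefore hold for every feature. ∎

### A.5 Proof of Proposition 5

**(a)** Fix an integer $M$. Call an element $i$ of a feature $A$ *good* if
$$
M^{-1}\ell(n)\le|A\cap[i,i+n)|\le Mu(n)\qquad\text{for all }n\ge1.
$$
If $i$ is the first element of $A_j$, the count in this display lies between $\max(1,m_{n,j})$ and $m_{n,j}+i$. So the first element of a feature lying between $\ell$ and $u$ is good for some $M$. By countability, we can fix $M$ so that good elements exist with positive probability.

For a good element $i$ of $A$, let $D\in\mathbb N\cup\{\infty\}$ be the distance to the next good element of $A$. Define
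$$
\chi(E)=\mathbb E\,\#\{j:\ i\text{ is a good element of }A_j\text{ with }D\in E\}.
$$
Goodness and $D$ depend only on the part of the feature from $i$ onwards. By stationarity, $\chi$ does not depend on $i$. Its total mass $\mu_*$ lies in $(0,\mathbb E[m_1]]$.

We first show that the upper envelope forces long gaps. A feature with a good element in $[1,n]$ has exactly one last such element. The expected number of these features is therefore
$$
\sum_{i=1}^n\chi(D>n-i)=\int\min(D,n)\,d\chi.
$$
Each of them has at most $Mu(n)$ good elements in $[1,n]$, by the upper bound at its first good element. The expected total number of good elements in $[1,n]$ is $\mu_*n$. Hence
$$
\int\min(D,n)\,d\chi\ge\frac{\mu_*n}{Mu(n)}. \tag{15}
$$

We next show that the lower envelope limits long gaps. Fix integers $t,N\ge1$. Within one feature, the intervals $[i,i+\min(D,t))$ attached to its good elements $i\le N$ are disjoint and lie in $[1,N+t]$. Each contains at least $\ell(\min(D,t))/M$ elements of the feature. Summing over features and taking expectations,
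$$
N\int\ell(\min(D,t))\,d\chi\le M(N+t)\,\mathbb E[m_1].
$$
Divide by $N$, let $N\to\infty$, use $\tilde\ell\le C\ell$, and then let $t\to\infty$. By (13) and monotone convergence,
$$
\sum_{n\ge1}\frac{\ell(n)}{n^2}\int\min(D,n)\,d\chi\le CM\,\mathbb E[m_1].
$$
Substituting (15) proves (8).

**(b)** Let $g(x)=\min\{n:u(n)\ge x\}$. This function is non-decreasing and regularly varying with index greater than one (Bingham et al., 1987, Section 1.5).

Let $X$ be a Haar-uniform 2-adic integer, and let $2^{I_k}$ be the largest power of two dividing $X+k$. The sequence $G_k=g(2^{I_k})$ is stationary, and $\Pr(I_k=l)=2^{-l-1}$. Use its law as $Q$ in the allocation step of Section 3. The argument of Section A.1 shows that the resulting allocation is stationary, with a $\mathrm{Poisson}(1)$ number of features per object.

Among $X+1,\dots,X+k$, one is divisible by a power of two exceeding $k/2$. Hence $S_k\ge g(k/2)$, and so
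$$
m_{n,j}\le1+2\max_{s\le n}u(s)=O(u(n)).
$$

The ratios of successive terms of the sequence $2^{-l}g(2^l)$ tend to a limit greater than one, so its partial sums are at most a constant times their last term. Also, $g(2^l)\le n$ when $2^l\le u(n)$. Thus
$$
\mathbb E\min(G_1,n)\le\sum_{2^l\le u(n)}2^{-l}g(2^l)+n\sum_{2^l>u(n)}2^{-l}\le\frac{Cn}{u(n)}.
$$
By (8) and (13), $\mathbb E[\tilde\ell(G_1)]<\infty$. The lower envelope follows from (14). ∎

### A.6 Proof of Proposition 6

In the DCT model with unit weights, consider a feature with $\theta=sY_n$, $0<s<1$. Its size has mean and variance at most $T_n$, and its mean is equivalent to $T_n(1-s^{1/\xi})$. If $k/T_n\to x\ge0$, Campbell's formulas give
$$
\frac1n\sum_j(m_{n,j}-k)_+\longrightarrow\mathbb E(b-x)_+=\alpha(1-x)_+^{1+\xi} \tag{16}
$$
in probability. Indeed, the means converge and the variance is $O(1/Y_n)$.

Suppose that a stationary allocation with finite mean matches $\mathbf K_n^{\rm DCT}$ asymptotically in total variation. Then (16) holds for it too. The left side is bounded by $m_n/n$, an average of identically distributed integrable variables. It is therefore uniformly integrable, and the means converge.

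Let $Q$ now be the mean measure of the features containing object 1. Let $S_k$ be the distance from 1 to its $k$-th successor in the feature, with $S_k=\infty$ if there is none. The first equality in (6) used only stationarity, so it still holds. Taking $k=0$ shows that $Q$ has mass $\alpha$. Taking $n=\lfloor tk^{1+\xi}\rfloor$ and $k\to\infty$ gives, for $t>0$,
$$
\int(t-S_k/k^{1+\xi})_+\,dQ\longrightarrow\alpha(t^\alpha-1)_+^{1+\xi}.
$$
These functions of $t$ are convex and the limit is differentiable. Their right derivatives therefore converge:
$$
Q(S_k\le tk^{1+\xi})\longrightarrow\alpha(1-t^{-\alpha})_+^{\xi}. \tag{17}
$$

Fix $N$, and classify the features containing object $N$ by the position of its $k$-th predecessor. Stationarity gives
$$
\sum_{d<N}Q(S_k=d,\ S_{2k}-S_k>y)\le Q(S_k>y).
$$
Letting $N\to\infty$, we deduce that $Q(S_{2k}>2y)\le2Q(S_k>y)$. Take $y=2^\xi k^{1+\xi}$, so that $2y=(2k)^{1+\xi}$. By (17),
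$$
1\le2\big\{1-(1-2^{-\alpha\xi})^\xi\big\},\qquad\text{that is,}\qquad1-2^{-\alpha\xi}\le2^{-1/\xi}.
$$
For $\xi\le1/4$, the left side of the last inequality is at least $\alpha\xi/2\ge2\xi/5$, whereas the right side is at most $\xi/4$. This is a contradiction. ∎

### A.7 Proof of Proposition 7

Let $\psi(t)=\int(1-e^{-t\omega})\rho(\omega)\,d\omega$. For both Lévy densities, $\psi(t)\le Ct^\sigma$ and $\psi(t)\sim\eta t^\sigma/\sigma$ as $t\to\infty$. In the DCT model, $K_n'$ is Poisson with mean
$$
Y_n\psi(T_{2n}-T_n)+\sum_{i=n+1}^{2n}(Y_i-Y_{i-1})\,\psi(T_{2n}-T_{i-1}).
$$
By dominated convergence, this is equivalent to $c'n^\beta$, where
$$
c'=\frac\eta\sigma\int_0^{2^{1-\alpha}}\big\{2^\alpha-\max(1,s^{1/\xi})\big\}^\sigma ds=\eta\int_0^\infty x^{\sigma-1}w_2(x)\,dx
$$
and $w_2(x)=(2^\alpha-x)^\xi\,\mathbb 1_{x<2^\alpha-1}$. By the beta integral, $c_K=\eta\int_0^\infty x^{\sigma-1}w_1(x)\,dx$ with $w_1(x)=(1-x)_+^\xi$.

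Both $w_1$ and $w_2$ integrate to $\alpha$. The difference $w_2-w_1$ is positive below $2^\alpha-1$ and non-positive above it. Since $x^{\sigma-1}$ is strictly decreasing, $c'>c_K$. Under the DCT model we thus have, in probability,
$$
K_n/n^\beta\to c_K,\qquad K_n'/n^\beta\to c'>c_K.
$$

**(a)** Fix $a\in(c_K,c')$. The events $\{K_n\le an^\beta\}$ and $\{K_n'\le an^\beta\}$ are determined by the multiset of pairs. Under the DCT model their probabilities tend to 1 and 0. Under a stationary model they are equal. For one of the two events, the probabilities under the two models must differ by at least $1/2-o(1)$.

**(b)** Under the stable model, $K_n'\overset d=K_n$, so $K_n'/n^\beta\to c_K$ in probability by Proposition 3. A forecast that is consistent under both models would have $\widehat K_n/n^\beta\to c_K$ under one and $\widehat K_n/n^\beta\to c'$ under the other. This contradicts Proposition 2. ∎
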